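# On the Cost of Hiding the Hash: Sublinear-Communication Min-hash and Private Information Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the hash functions of min-hash are hidden from both parties, the number of matches reveals nothing beyond the Jaccard index of the two input sets. Choi et al. compute this count with sublinear communication using fully homomorphic encryption, and then turn to public hash functions for efficiency. We ask which assumption is really needed to hide the hash.

We show that the answer is single-server private information retrieval (PIR). In the semi-honest setting, the count can be computed with negligible simulation error and polynomially sublinear communication if and only if PIR with polynomially sublinear communication exists. This holds even for one hash function, when the whole output is a public coin whose bias is the Jaccard index. Our reduction retrieves a bit from an $N$-bit database with about $\sqrt{N/k}$ calls to min-hash with $k$ hash functions. For statistically private reductions, this is optimal up to a logarithmic factor and the dependence on the security parameter.

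The reduction uses sets with a small Jaccard index. For a constant Jaccard index, we determine the best possible leakage in the random oracle model with ideal secure computation. Suppose a party holding $n$ elements sends $C\le n/1000$ bits, including its inputs to the secure computation, and learns the index to within $\alpha\le 1/100$. Against distinguishers with polynomially many oracle queries, the optimal leakage beyond the exact index is $\Theta(1/(\alpha\sqrt C))$ for $C\ge\lceil 6/\alpha^2\rceil$.

## 1 Introduction

**Min-hash with hidden hash functions.** The Jaccard index of two sets is $J(A,B)=|A\cap B|/|A\cup B|$. Under a random hash function, $A$ and $B$ have the same minimum with probability $J(A,B)$ [3]. Choi, Dachman-Soled, Liang, Liu and Yerukhimovich [6] study a functionality that picks $k$ hash functions, keeps them secret, and tells both parties how many minima agree. We call it $\mathcal F^k_{\mathsf{privH}}$. Its output is a binomial sample with $k$ trials and bias $J(A,B)$, so it is a secure approximation in the sense of [10].

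**Motivation.** The sublinear protocol for $\mathcal F^k_{\mathsf{privH}}$ in [6] hashes every input element under fully homomorphic encryption (FHE). The efficient protocol of [6] instead hashes in the clear and runs a small secure computation on the sketches. Its guarantee is weaker and depends on the entropy of the inputs. This leaves a basic question.

> *What cryptography is needed to hide the hash functions with sublinear communication?*

One might expect very little. The parties can compute $K\gg k$ public min-hashes and let a small secure computation sample $k$ of them in secret. This realizes the functionality up to an error of about $\sqrt{k/K}$. So an inverse-polynomial error needs only oblivious transfer (OT) and a random oracle, and it remains to make the error negligible.

**Hiding the hash requires PIR.** We show that this last step is equivalent to private information retrieval.

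**Theorem 1 (Informal).** *Fix any polynomial $k\ge1$. In the semi-honest setting, $\mathcal F^k_{\mathsf{privH}}$ has a protocol with communication $n^{1-\Omega(1)}$ on sets of size $n$ if and only if single-server PIR has one with communication $N^{1-\Omega(1)}$ on $N$-bit databases, up to factors polynomial in the security parameter.*

Thus FHE is not needed, since PIR follows from quadratic residuosity [18]. That direction uses known techniques. The new direction is that PIR is necessary. The reduction preserves the compression ratio up to a constant, so even a protocol in which one party sends a small constant times $n$ bits gives nontrivial PIR.

**Retrieving with a coin.** Take $k=1$. The server encodes a string $y$ as the set $\{(j,y_j)\}_j$, and the client submits a guess $(j,g)$. The coin is 1 only if the guess is right, and even then only with probability about $1/n$. Reading a chosen bit of $y$ takes about $n$ calls, which saves nothing.

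We instead spend those calls on about $n$ *different* strings, the rows of a matrix. Some guess succeeds, so the client learns one random entry out of about $n^2$. However, the coins are public, and the server would see which row succeeded. The client therefore mixes in decoy calls whose coin is often 1. The server sees one success in every row and cannot tell which are real. The client now holds a database entry at a hidden random position, and a recursion of Gentry et al. [11] turns this into PIR.

**The square root is necessary.** Even a min-hash protocol whose communication is independent of $n$ gives PIR with communication about $\sqrt N$ in this way. This loss is inherent for reductions that only call the functionality.

**Theorem 2 (Informal).** *Given ideal access to $\mathcal F^k_{\mathsf{privH}}$, about $\sqrt{N/k}$ calls are necessary and sufficient for statistically private PIR in which the server sends at most $N/10$ other bits, provided $N$ is large compared with $k$ and the security parameter.*

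**Leakage without PIR.** Our reduction needs a protocol that works on sets with a small Jaccard index. The privacy theorems of [6] concern a constant Jaccard index, and a secure approximation need not have a binomial output. Our last result covers both points. It is stated in the model of the efficient protocol of [6].

**Theorem 3 (Informal).** *Assume a random oracle and ideal secure computation. Consider protocols that estimate $J\in[1/4,3/4]$ to within a small $\alpha$, and in which the party learning the estimate sends $C$ bits, where $1/\alpha^2\lesssim C\le n/1000$. The least possible leakage beyond $J$ is $\Theta(1/(\alpha\sqrt C))$.*

So secret subsampling is optimal in this model, and negligible leakage requires linear communication.

**Adversary model and scope.** Adversaries are semi-honest, and the number of rounds is unrestricted. The reduction and both lower bounds use the privacy of only one party. We do not know whether a protocol that works only for constant $J$ implies PIR. For that case we prove only the oracle-model bound of Theorem 3.

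## 2 Related Works

**Private min-hash.** Blundo et al. [2] compare min-hash sketches by secure computation. Choi et al. [6] ask what the result itself reveals. The journal version of [6] also gives a differentially private protocol that adds Laplace noise. Differential privacy is a different requirement from revealing only $J$, and our lower bounds do not apply to it.

**Secure approximation and sampling.** Feigenbaum et al. [10] define secure approximation and use PIR to approximate Hamming distance with sublinear communication. Indyk and Woodruff [17] reach polylogarithmic communication for Euclidean distance using the private table lookups of Naor and Nissim [21]. Sublinear secure sampling is studied in [5] using FHE. Our construction from PIR follows [10, 21]. We know of no earlier proof that a functionality of this kind implies PIR, or of a tight tradeoff between its communication and leakage.

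**Necessary assumptions.** Accurate two-party differential privacy for inner products is impossible information-theoretically [20], and it implies key agreement [14] and OT [15]. Those results concern accuracy with unrestricted communication. PIR implies OT [9], and there are black-box barriers to building sublinear PIR from trapdoor permutations [13].

**Random-index PIR.** Gentry et al. [11] prove that retrieving a random hidden position is equivalent to PIR. Our halving step is a variant of their reduction. Our contribution is to obtain the hidden position from public coins.

## 3 Preliminaries

**Notations.** Let $\kappa$ be the security parameter. In computational statements, the universe is $\mathcal U=\{0,1\}^w$ for a fixed polynomial $w\ge\kappa$. The sizes $n,N$ are polynomially bounded, and $\mathrm{poly}(\kappa)$ is a polynomial independent of them. Elsewhere we need only $|\mathcal U|\ge3n$.

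Parties $P_1,P_2$ hold sets $A,B$ of size $n$. If $|A\cap B|=v$, then $J(A,B)=v/(2n-v)$. We write $\mathrm B(k,p)$ for the binomial distribution, $\mathsf{SD}$ for statistical distance, and $\mathsf{KL}$ for relative entropy in nats.

The transcript so far determines who speaks next. Hence, if a party sends at most $C$ bits, then fixing the other party's input and coins, and any oracle, leaves at most $2^C$ transcripts.

**The functionality.** We treat hash functions as collision-free, so each induces a uniformly random order on $\mathcal U$. Then $\mathcal F^k_{\mathsf{privH}}$ samples $c\sim\mathrm B(k,J(A,B))$ and gives $c$ to both parties.

**Definition 1 (Realization).** An efficient protocol *realizes $\mathcal F^k_{\mathsf{privH}}$ against $P_1$* on a class of inputs if there is an efficient simulator such that, for all $(A,B)$ in the class,
$$(\mathsf{view}_{P_1},\mathsf{out}_{P_1},\mathsf{out}_{P_2})\overset{c}{\approx}(\mathsf{Sim}(A,c),c,c),\qquad c\sim\mathrm B(k,J(A,B)).$$
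Distinguishers are non-uniform. Security against $P_2$ is symmetric.

**Definition 2 (PIR).** A server holds $x\in\{0,1\}^N$, and a client holds an index $i$. The client outputs $x_i$ except with negligible probability. For all $x,i,i'$, the honest server's views on $i$ and $i'$ are computationally indistinguishable.

A protocol for inputs of size $m$ is *polynomially sublinear* if its total communication is at most $m^{1-\gamma}\mathrm{poly}(\kappa)$ for a constant $\gamma>0$.

**The oracle model.** In Theorem 3, the parties have a random oracle and may call arbitrary ideal functionalities. Inputs to a functionality count as bits sent. A parameter $q$ bounds the number of rounds and the total number of oracle queries, including those made by functionalities.

**Definition 3 (Accuracy and leakage).** Consider inputs with Jaccard index in $[1/4,3/4]$. A protocol is *$\alpha$-accurate* if $P_1$ outputs $\hat J$ with $|\hat J-J(A,B)|\le\alpha$ with probability at least $2/3$.

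It is *$\eta$-private against $Q$ queries* if the following holds whenever $J(A,B)=J(A,B')$. No distinguisher with unbounded time and $Q$ oracle queries tells $P_1$'s view on $(A,B)$ from its view on $(A,B')$ with advantage above $\eta$.

In particular, a protocol is $\eta$-private if $P_1$'s view can be simulated from $A$ and the exact index with error $\eta/2$ against these distinguishers.

We use the following independence lemma of Barak and Mahmoody.

**Lemma 1 ([1]; see also [16]).** *Consider a two-party protocol without inputs in the random oracle model, with at most $q$ queries and rounds, and let $\lambda\in(0,1)$. There is a deterministic algorithm that, given the transcript, makes $\mathrm{poly}(q/\lambda)$ oracle queries and has the following property. Let $W$ consist of the transcript and the algorithm's query-answer pairs. On average over $W$, the joint distribution of the two views given $W$ is within statistical distance $\lambda$ of the product of its marginals.*

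## 4 Our Protocols

### 4.1 PIR from Min-hash

The server plays $P_1$. The construction has integer parameters
$$k,r\ge1,\qquad 0\le t\le r,\qquad n\ge4kr.$$
Here $t$ is a guaranteed intersection size and $r$ is a repetition factor. The basic case is $t=0$, $r=1$. Put $d=\lfloor n/(2r)\rfloor$ and $p=\lceil n/(2k)\rceil$.

Fix the following pairwise disjoint subsets of $\mathcal U$:

- blocks $E_{j,g}$ of size $r$, for $j\in[d]$ and $g\in\{0,1\}$;
- a set $Z$ of size $n-dr\ge p$, whose first $v$ elements form $Z_v$;
- a set $D$ of $n$ dummy elements.

> **Fig. 1: Protocol Hint**
>
> **Input:** The server holds a binary matrix $y$ with $R$ rows and $d$ columns.
>
> 1. For each row $h$, the server sets $A=Z\cup\bigcup_jE_{j,y_{h,j}}$. The parties repeat the following until the count is exactly 1.
>    - With probability $1/2$, the client makes a *decoy* and sets $B=Z_p$. Otherwise it makes a *probe*: it picks $(j,g)$ uniformly and sets $B=Z_t\cup E_{j,g}$.
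>    - The client fills $B$ to size $n$ from $D$, and the parties call $\mathcal F^k_{\mathsf{privH}}(A,B)$.
>
>    If the row's last call was a probe, the client records position $(h,j)$ with bit $g$.
> 2. The parties abort if Step 1 has not finished after $44R$ calls.
>
> **Output:** The client outputs a uniformly chosen record. If there is none, it outputs a uniform position with bit 0.

> **Fig. 2: Protocol Retrieve**
>
> **Input:** The server holds $x\in\{0,1\}^N$, and the client holds an index.
>
> 1. If $N<N_0:=22\kappa n^2/(kr^2)$, the server sends $x$ and the protocol ends.
> 2. Let $R=\lceil N/(2d)\rceil$ and $M=Rd$. Pad $x$ to length $2M$ and split it into $x^0,x^1$, both indexed by $\mathbb Z_M$. Let $x^e_i$ be the desired bit.
> 3. Run Hint on $x^0$ and on $x^1$, giving $(u_0,g_0)$ and $(u_1,g_1)$.
> 4. If $e=0$, the client sets $\Delta=u_1-i$ and $i'=i$. If $e=1$, it sets $\Delta=i-u_0$ and $i'=u_0$. It sends $\Delta$.
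> 5. The server defines $z_v=x^0_v\oplus x^1_{v+\Delta}$ for $v\in\mathbb Z_M$. The client recursively retrieves $z_{i'}$.
>
> **Output:** The client outputs $z_{i'}\oplus g_{1-e}$.

**Theorem 1.** *Let $k=k(\kappa)\ge1$ be a fixed polynomial. The following are equivalent.*

- *(a) Polynomially sublinear PIR exists.*
- *(b) A polynomially sublinear protocol realizes $\mathcal F^k_{\mathsf{privH}}$ against both parties on all inputs.*
- *(c) For some constants $0\le\beta<\gamma\le1$, a protocol with communication $n^{1-\gamma}\mathrm{poly}(\kappa)$ realizes $\mathcal F^k_{\mathsf{privH}}$ against $P_1$ on inputs with $|A\cap B|\ge n^\beta$.*

*Moreover, suppose a protocol realizes $\mathcal F^k_{\mathsf{privH}}$ against $P_1$ on all inputs.*

- *(i) If $P_1$ sends at most $C$ bits for some size $n=n(\kappa)\ge4k$, there is a PIR protocol whose server sends $O(NC/n+\kappa n^2/k)$ bits.*
- *(ii) If the communication is $n^{1-\gamma}\mathrm{poly}(\kappa)$ for a constant $\gamma\in(0,1]$, there is a PIR protocol with communication $N^{1-\gamma/2}\mathrm{poly}(\kappa)$.*

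**Remark.** Choi et al. note that the count is not differentially private when the intersection is tiny. Part (c) shows that the implication does not depend on that failure. The reduction uses only inputs with $t\le|A\cap B|\le\lceil n/2\rceil$, where $t=\lceil n^\beta\rceil$. On these inputs, changing the intersection size by one changes each output probability by a factor $e^{O(k/t)}$.

**Theorem 2.** *Consider PIR with ideal access to $\mathcal F^k_{\mathsf{privH}}$ on sets of any size.*

1. *There is a perfectly private protocol with error $O(e^{-\kappa}\lg N)$ that makes $O(\sqrt{\kappa N/k})$ calls and exchanges $O(\kappa k+\lg^2N)$ other bits.*
2. *Suppose a protocol has error at most $1/20$, and the server's views on any two indices are within statistical distance $1/20$. If it makes at most $T\ge1$ calls and the server sends at most $S$ other bits, then*
$$S+800\,kT^2\lceil\lg(40kT)\rceil\ge0.18N.$$
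*In particular, $S\le N/10$ forces $T=\Omega(\sqrt{N/(k\lg N)})$.*

### 4.2 Secret Subsampling of Public Min-hashes

The next protocol uses short fingerprints, as in $b$-bit min-hash [19].

> **Fig. 3: Protocol $\pi_{K,\ell}$**
>
> **Public randomness $H$:** Hash functions $h_1,\dots,h_K$ and independent random functions $f_1,\dots,f_K:\mathcal U\to\{0,1\}^\ell$.
>
> 1. For each $j$, each party applies $f_j$ to the $h_j$-minimal element of its set.
> 2. An ideal functionality receives both lists and computes the fraction $\hat p$ of positions where they agree. It samples $c\sim\mathrm B(k,\hat p)$.
>
> **Output:** Both parties receive $c$.

**Theorem 3.** *There is an absolute constant $c_0>0$ such that the following holds for $n\ge20000$ and $0<\alpha\le1/100$.*

1. *Consider an $\alpha$-accurate protocol in the oracle model in which $P_1$ sends at most $C\le n/1000$ bits. If it is $\eta$-private against $Q(q,n)$ queries, for a certain fixed polynomial $Q$, then*
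$$\eta\ge\frac{c_0}{1+\alpha\sqrt C}.$$
2. *Let $k=\lceil6/\alpha^2\rceil$ and $C\ge k$. Then $\pi_{C,1}$, with estimate $2c/k-1$, is $\alpha$-accurate and each party sends $C$ bits. It is $O(1/(\alpha\sqrt C))$-private for both parties against any number of queries.*

## 5 Equivalence with PIR: Proof of Theorem 1

### 5.1 From Min-hash to PIR

We first analyze Figures 1 and 2 with ideal calls.

**Lemma 2.** *Suppose $R\ge22\kappa n/(kr)$, and run Hint without the cutoff in Step 2. Then:*

- *the output position is uniform and independent of the server's view;*
- *the output bit is wrong with probability at most $6t/r+e^{-\kappa}$;*
- *more than $44R$ calls are needed with probability at most $e^{-\kappa}$;*
- *every call has $t\le|A\cap B|\le p$.*

*Proof.* The parameters satisfy $t+r\le n/(2k)\le p\le n/k$. The intersection has size $p$ for a decoy, $t+r$ for a probe with $g=y_{h,j}$, and $t$ for any other probe. This proves the last claim.

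Let $\varphi(v)=kJ(1-J)^{k-1}$, with $J=v/(2n-v)$, be the probability that the count is 1. For $v\le p$ we have $v/(2n)\le J\le v/n\le1/k$. Since $(1-1/k)^{k-1}\ge1/e$,
$$\frac{kv}{2en}\le\varphi(v)\le\frac{kv}{n}.\tag{1}$$

*Number of calls.* Each call has count 1 with probability at least $\varphi(p)/2\ge1/(8e)>1/22$. This probability is the same for every row. Among $44R$ calls we therefore expect at least $2R$ such counts. By Chernoff's bound, fewer than $R$ occur with probability at most $e^{-R/4}\le e^{-\kappa}$, as $R\ge88\kappa$.

*Privacy.* The server sees only the counts. The calls in a row are independent and identically distributed, and the stopping rule depends only on the counts. So, given all counts, the client's choices in the last calls of the rows are independent. Each is distributed as in a single call conditioned on count 1.

Such a call is a probe with a probability $\rho$ that does not depend on $y$. By (1),
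$$\rho\ge\Pr[\text{probe and count }1]=\frac{\varphi(t+r)+\varphi(t)}4\ge\frac{kr}{22n}.$$
Given a probe with count 1, the column $j$ is uniform, since each column has one right guess and one wrong guess.

Thus, given the server's view, each row is recorded independently with probability $\rho$, at a uniform column. By symmetry, the output position is uniform given that view. This also holds when there is no record.

*Correctness.* There is no record with probability $(1-\rho)^R\le e^{-\kappa}$. By (1), the chosen record is wrong with probability at most $\varphi(t)/\varphi(t+r)\le2et/r\le6t/r$. ∎

**Lemma 3.** *Retrieve is perfectly private and has error at most $4\lg N\cdot(6t/r+2e^{-\kappa})$. It makes $O(Nr/n)$ calls. Outside the calls, the server sends fewer than $N_0$ bits and the client sends $O(\lg^2N)$ bits.*

*Proof.* Consider a level with $N\ge N_0$. Then $R\ge Nr/n\ge22\kappa n/(kr)$, so Lemma 2 applies. Also $N\ge88n/r\ge176d$, so $M\le N/2+d\le0.51N$. Hence there are at most $2\lg N$ levels.

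A level makes at most $88R$ calls, which is $O(Nr/n)$ because $d\ge n/(3r)$. These costs sum geometrically.

If $e=0$, then $z_{i'}=x^0_i\oplus x^1_{u_1}$. If $e=1$, then $z_{i'}=x^0_{u_0}\oplus x^1_i$. So the output is right whenever all hints are right and no abort occurs. A union bound gives the stated error.

For privacy, first remove the cutoffs. The counts do not depend on the desired index. By Lemma 2, $\Delta$ is uniform given the counts. By induction, the server's view in the recursive call has a distribution that depends only on $z$. So its whole view is independent of the index. Restoring the cutoffs only truncates that view. ∎

**Choosing the set size at each level.** The same analysis allows $n$ to change between levels. Take $t=0$ and $r=1$. At a level of length $N'\ge352\kappa k$, use
$$n=\big\lfloor\sqrt{kN'/(22\kappa)}\big\rfloor.$$
Then $n\ge4k$ and $N'\ge22\kappa n^2/k$. The level makes $O(N'/n)=O(\sqrt{\kappa N'/k})$ calls. Once the length is below $352\kappa k$, the server sends everything. Summing over levels proves Theorem 2(1).

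**Replacing the ideal calls.** Run the given min-hash protocol in place of each call, sequentially. A hybrid argument over the polynomially many calls [4] replaces each execution by $(\mathsf{Sim}(A,c),c,c)$. Correctness and the client's privacy are therefore preserved up to negligible error. Only security against $P_1$ is used.

Part (i) is now Lemma 3 with $t=0$ and $r=1$. For part (ii), use the varying set sizes above. There are $\sqrt N\,\mathrm{poly}(\kappa)$ calls, on sets of size at most $\sqrt{kN}$. Their total cost is $N^{1-\gamma/2}\mathrm{poly}(\kappa)$.

**(c) implies (a).** Set
$$n=\lceil N^{1/3}\rceil,\qquad t=\lceil n^\beta\rceil,\qquad r=100t\lceil\lg N\rceil.$$
We may assume $\lg N\le\kappa$. Since $\beta<1$, the condition $n\ge4kr$ holds once $N$ exceeds a fixed polynomial in $\kappa$. For smaller $N$, the server sends the database.

By Lemma 2, every call satisfies the promise in (c). By Lemma 3, the error is below $1/3$, and a majority of $O(\kappa)$ runs makes it negligible. The communication is at most
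$$\big(Nr\,n^{-\gamma}+n^2\big)\mathrm{poly}(\kappa)\le N^{1-(\gamma-\beta)/3}\mathrm{poly}(\kappa).$$

### 5.2 From PIR to Min-hash

Clearly (b) implies (c). It remains to show that (a) implies (b).

PIR with communication below the database size implies OT [9]. We therefore have pseudorandom functions, and secure evaluation of circuits at cost $\mathrm{poly}(\kappa)$ per gate [12]. All intermediate values below are XOR-shared between the parties.

**Shared lookup [21].** One party owns a table $X$ of $w$-bit entries, padded to a power-of-two length. The index is $i=i_1\oplus i_2$, where the owner holds $i_1$. The owner draws a fresh pseudorandom function key $s$ and sets
$$X'[v]=X[v\oplus i_1]\oplus F_s(v).$$
The other party retrieves $X'[i_2]$ using $w$ runs of PIR. A secure computation on $s$, $i_2$ and $X'[i_2]$ then outputs fresh shares of $X[i]$.

The owner's view is simulated by running PIR on a fixed index. The other party's view is simulated by running PIR on a random table. That table is indistinguishable from $X'$ because the output shares do not depend on $s$.

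**Sampling the union.** The parties sort their sets. One trial has three steps.

1. Securely choose one of the $2n$ positions in the two lists, uniformly up to error $2^{-\kappa}$.
2. Look up both lists and select the element $z$ at the chosen position. Use binary search in both lists to compute shares of the bits $[z\in A]$ and $[z\in B]$.
3. Mark the trial, in shared form, as rejected if the position belongs to $B$'s list and $z\in A$.

Each element of $A\cup B$ has exactly one accepting position. So a trial is accepted with probability at least $1/2$, and an accepted $z$ is uniform in $A\cup B$.

Run $4k+16\kappa$ trials. At least $k$ are accepted, except with probability $e^{-\kappa}$. Reveal only how many of the first $k$ accepted elements lie in $A\cap B$. This number is negligibly close to $\mathrm B(k,J(A,B))$.

The sequence of lookups is fixed, and every intermediate output is a fresh sharing. Security against either party follows by sequential composition. There are $O((k+\kappa)\lg n)$ lookups in tables of length at most $2n$, so the protocol is polynomially sublinear. ∎

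## 6 The Number of Calls: Proof of Theorem 2

Part 1 was proved in Section 5.1. For part 2, we replace the ideal calls by secret subsampling and apply the lower bound for information-theoretic PIR.

**Lemma 4.** *Fix $A,B$ and let $p_\ell=J+(1-J)2^{-\ell}$, where $J=J(A,B)$. In $\pi_{K,\ell}$,*
$$\mathsf{KL}\big((H,c)\,\big\|\,H\times\mathrm B(k,p_\ell)\big)\le k/K.$$

*Proof.* The fingerprints agree independently at each position with probability $p_\ell$. If $p_\ell=1$, the divergence is zero. Otherwise, bounding relative entropy by chi-square divergence gives
$$k\,\mathbb E_H\,\mathsf{KL}\big(\mathrm{Ber}(\hat p)\,\|\,\mathrm{Ber}(p_\ell)\big)\le k\,\frac{\mathbb E(\hat p-p_\ell)^2}{p_\ell(1-p_\ell)}=\frac kK.\qquad∎$$

**Removing the functionality.** Let $K=800kT$ and $\ell=\lceil\lg(40kT)\rceil$. Replace each call by $\pi_{K,\ell}$. The client chooses and sends a fresh $H$ after the inputs to the call are fixed, and it plays the ideal functionality itself. The server now sends at most $S'=S+TK\ell$ bits.

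Fix the database and index. Consider the joint distribution of the original protocol's coins, messages and counts, together with all the values of $H$. We change it in two steps.

1. Replace each count by a sample from $\mathrm B(k,p_\ell)$ that is independent of $H$. By Lemma 4, the chain rule and Pinsker's inequality, this moves the distribution by at most $\sqrt{Tk/(2K)}=1/40$.
2. Replace $p_\ell$ by $J$. This moves it by at most $Tk2^{-\ell}\le1/40$.

The result is the original execution together with independent random functions. So the new protocol has error at most $1/10$, and its transcripts on any two indices are within distance $3/20$.

**The server must send linearly many bits.** This step is the argument of [7], allowing errors. Let $x$ be uniform and let $\tau$ be the transcript. Given $\tau$ and the index $i$, the client's coins are independent of $x$. So there is a randomized decoder $D_i(\tau)$ that outputs $x_i$ with probability at least $9/10$ when the index is $i$.

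When the index is 1, each $D_i$ still succeeds with probability at least $9/10-3/20=3/4$. By Fano's inequality, that transcript satisfies
$$I(x;\tau)\ge\sum_iI(x_i;\tau)\ge0.18N.$$
On the other hand, the client's coins are independent of $x$, and fixing them leaves at most $2^{S'}$ transcripts. Hence $I(x;\tau)\le S'$, which proves the inequality.

Finally, let $S\le N/10$. If $kT\le N$, the logarithm in the inequality is $O(\lg N)$. Otherwise $kT^2>N$. In both cases $T=\Omega(\sqrt{N/(k\lg N)})$. ∎

## 7 Leakage without PIR: Proof of Theorem 3

**The upper bound.** In $\pi_{C,1}$, the estimate $2c/k-1$ has mean $J$ and variance at most $1/k+1/C\le\alpha^2/3$. Chebyshev's inequality gives $\alpha$-accuracy.

A party's view is determined by its input and $(H,c)$. By Lemma 4, $(H,c)$ is within $\sqrt{k/(2C)}$ of a distribution that depends only on $J$. So the protocol is $\sqrt{2k/C}$-private.

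**Idea of the lower bound.** Privacy says that what the transcript reveals about $B$ is a function of $|A\cap B|$. A short transcript is also consistent with a very different set $A'$, so the same information is a function of $|A'\cap B|$. A function with both descriptions is nearly constant. The estimate therefore barely responds to the natural fluctuations of $|A\cap B|$, which contradicts accuracy.

### 7.1 Two Lemmas on Random Subsets

Let $b$ be a uniform subset of $[d]$, and write $\|f\|=\mathbb E|f(b)|$. Call a pair $(a,a')$ of subsets *far* if $|a\cap a'|<\frac34|a|$. The next lemma is an $L^1$ form of a standard bound on the maximal correlation of partial sums [8].

**Lemma 5.** *Let $(a,a')$ be far. If $f(b)$ depends only on $|a\cap b|$ and $f'(b)$ depends only on $a'\cap b$, then $\|f-\mathbb Ef\|\le8\|f-f'\|$.*

*Proof.* First let $f,f'$ take values in $\{0,1\}$. The Fourier coefficients of $f$ are supported on subsets of $a$ and depend only on their size. Among the subsets of $a$ of any fixed positive size, at most a $3/4$ fraction lie in $a'$. All coefficients of $f'$ are supported on subsets of $a'$. By Parseval's identity,
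$$\|f-f'\|=\mathbb E(f-f')^2\ge\tfrac14\mathrm{Var}(f)=\tfrac18\,\mathbb E|f(b)-f(\tilde b)|,$$
where $\tilde b$ is an independent copy of $b$.

For general $f,f'$, apply this to the indicators of $f>\theta$ and $f'>\theta$, and integrate over $\theta$. Jensen's inequality gives $\mathbb E|f(b)-f(\tilde b)|\ge\|f-\mathbb Ef\|$. ∎

**Lemma 6.** *Let $a,b$ be independent uniform subsets of $[d]$, and let $W$ be jointly distributed with them. Assume the following.*

1. *On average over $W$, the law of $(a,b)$ given $W$ is within $\lambda$ of the product of its marginals.*
2. *$\mathsf{SD}((a,b,W),(a,b^*,W))\le\eta$, where $b^*$ is drawn uniformly subject to $|a\cap b^*|=|a\cap b|$.*
3. *If $a'$ is a fresh sample from the law of $a$ given $W$, then $(a,a')$ is far except with probability $\zeta$.*

*Then $(a,b,W)$ is within $17\eta+35\lambda+\zeta$ of $(a,\tilde b,W)$, where $\tilde b$ is uniform and independent of $(a,W)$.*

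*Proof.* Let $L_W$ and $L_{a,W}$ be the densities of $b$, relative to the uniform distribution, given $W$ and given $(a,W)$ respectively. Let $\Pi_a$ average a function over all sets with the same value of $|a\cap b|$. This operator is a contraction for $\|\cdot\|$.

The first two assumptions say that
$$\mathbb E\|L_{a,W}-L_W\|\le2\lambda,\qquad\mathbb E\|L_{a,W}-\Pi_aL_{a,W}\|\le2\eta.$$
Hence $\mathbb E\|L_W-\Pi_aL_W\|\le2\eta+4\lambda$. The same bound holds with $a'$ in place of $a$.

When $(a,a')$ is far, apply Lemma 5 to $f=\Pi_aL_W$ and $f'=\Pi_{a'}L_W$. Since $\mathbb Ef=1$,
$$\|L_W-1\|\le9\|L_W-f\|+8\|L_W-f'\|.$$
Otherwise use $\|L_W-1\|\le2$. Therefore
$$\mathbb E\|L_{a,W}-1\|\le2\lambda+17(2\eta+4\lambda)+2\zeta.$$
The required statistical distance is half the left-hand side. ∎

### 7.2 The Lower Bound

Only $P_2$'s privacy is required, so we let $P_2$ run all ideal functionalities. This changes neither $P_1$'s view nor the number of bits it sends.

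**The inputs.** Put $d=\max\{100C,2000\}$ and $r=\lfloor n/(10d)\rfloor$. Since $d\le n/10$, we have $n/20\le rd\le n/10$.

Fix disjoint blocks $E_1,\dots,E_d$ of size $r$ and a further set $Z$ of size $\lceil n/2\rceil+2dr$. For $a,b\subseteq[d]$ and an integer offset $o\in[0,2d]$, define the inputs as follows.

- $A$ contains $Z$ and the blocks indexed by $a$.
- $B$ contains the first $\lceil n/2\rceil+or$ elements of $Z$ and the blocks indexed by $b$.
- Both sets are filled to size $n$ from disjoint supplies of dummy elements.

Then $|A\cap B|=\lceil n/2\rceil+rv$, where $v=o+|a\cap b|$. The Jaccard index is a function $J(v)$ with values in $[1/4,3/4]$. We extend it to real $v$ by the same formula. For $v'\ge v$,
$$J(v')-J(v)\ge\frac{r(v'-v)}{2n}\ge\frac{v'-v}{40d}.\tag{2}$$

Let $v_0=d/4+2\sqrt d$. Have $P_1$ append the bit $\chi=[\hat J>J(v_0)+\alpha]$ to the transcript. Define
$$\psi_o(a,b)=\Pr[\chi=1\mid a,b,o],\qquad\psi_o(a)=\mathbb E_b\,\psi_o(a,b),\qquad\psi_o=\mathbb E_a\,\psi_o(a),$$
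where $a,b$ are independent and uniform. Finally, set
$$s=\lfloor\sqrt d/4\rfloor,\qquad m=\Big\lceil\frac{80\alpha d+4\sqrt d+1}{s}\Big\rceil,\qquad\lambda=\frac1{2800m}.$$
Then $ms\le2d$ and $m\le400\alpha\sqrt d+26\le5\sqrt d$.

**Accuracy forces a change.** By Chebyshev's inequality, $|a\cap b|$ is within $2\sqrt d$ of $d/4$ with probability at least $0.95$. On this event, offset 0 gives $J\le J(v_0)$. By (2), offset $ms$ gives $J>J(v_0)+2\alpha$. Hence
$$\psi_{ms}-\psi_0\ge(2/3-0.05)-(1/3+0.05)\ge1/5.\tag{3}$$

**At a fixed offset, the output barely depends on $b$.** Fix $o$ and regard $a,b$ as private coins. Let $W$ be given by Lemma 1 with parameter $\lambda$. Computing $W$ from $P_1$'s view takes $\mathrm{poly}(q,n)$ queries, and we let $Q$ be this polynomial. We check the assumptions of Lemma 6.

The first follows from Lemma 1.

For the second, fix $a,b,b^*$ with $|a\cap b|=|a\cap b^*|$. By privacy, the laws of $W$ on $(a,b)$ and on $(a,b^*)$ are within $\eta$. Averaging, and using that $(b,b^*)$ is exchangeable given $a$, gives the assumption.

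For the third, note that $a'$ is marginally uniform. By Hoeffding's inequality, $|a'|>0.6d$ with probability at most $e^{-d/50}$. Now take any fixed $a'$ with $|a'|\le0.6d$. For uniform $a$, the quantity $|a\cap a'|-\frac34|a|$ has mean at most $-0.075d$. It is a sum of $d$ independent terms, each with range at most $3/4$. So it is nonnegative with probability at most $e^{-d/50}$.

Fix the oracle, $P_2$'s input and coins, and the coins used to sample $a'$ from $W$. The set $a$ is still uniform, while $W$, and hence $a'$, takes at most $2^{C+1}$ values. A union bound gives
$$\zeta\le(2^{C+1}+1)e^{-d/50}\le4e^{-d/100}.$$

Since $\chi$ is part of $W$, Lemma 6 yields
$$\mathbb E_{a,b}|\psi_o(a,b)-\psi_o(a)|\le\xi:=17\eta+35\lambda+4e^{-d/100}.\tag{4}$$

**Nearby offsets give nearby outputs.** Fix $a$ with $|a|\ge0.4d$. The distribution $\mathrm B(|a|,1/2)$ is unimodal, with point masses at most $1/\sqrt{|a|}$. Its distance from its shift by $s$ is therefore at most $s/\sqrt{|a|}\le1/2$. So we can couple uniform sets $b,b'$ such that, with probability at least $1/2$,
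$$o+|a\cap b|=o+s+|a\cap b'|.$$
On this event the two inputs have the same $A$ and the same Jaccard index. Privacy gives $|\psi_o(a,b)-\psi_{o+s}(a,b')|\le\eta$. Averaging over the event,
$$|\psi_o(a)-\psi_{o+s}(a)|\le\eta+2\,\mathbb E_b|\psi_o(a,b)-\psi_o(a)|+2\,\mathbb E_b|\psi_{o+s}(a,b)-\psi_{o+s}(a)|.$$
The case $|a|<0.4d$ has probability at most $e^{-d/50}$. Averaging over $a$ and using (4),
$$|\psi_o-\psi_{o+s}|\le\eta+4\xi+e^{-d/50}\le69\eta+140\lambda+17e^{-d/100}.$$

**Combining the steps.** Sum this over $o=0,s,\dots,(m-1)s$ and compare with (3):
$$1/5\le69m\eta+140m\lambda+17me^{-d/100}.$$
The second term equals $1/20$. The third is below $1/20$, because $m\le5\sqrt d$ and $d\ge2000$. Therefore
$$\eta\ge\frac1{690m}\ge\frac1{690(400\alpha\sqrt d+26)}\ge\frac{c_0}{1+\alpha\sqrt C}$$
for an absolute constant $c_0>0$. ∎

## References

1. B. Barak and M. Mahmoody-Ghidary. Merkle puzzles are optimal: an $O(n^2)$-query attack on any key exchange from a random oracle. CRYPTO 2009.
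2. C. Blundo, E. De Cristofaro, and P. Gasti. EsPRESSo: Efficient privacy-preserving evaluation of sample set similarity. *Journal of Computer Security*, 2014.
3. A. Broder. On the resemblance and containment of documents. Compression and Complexity of Sequences, 1997.
4. R. Canetti. Security and composition of multiparty cryptographic protocols. *Journal of Cryptology*, 2000.
5. S. G. Choi, D. Dachman-Soled, S. D. Gordon, L. Liu, and A. Yerukhimovich. Secure sampling with sublinear communication. TCC 2022.
6. S. G. Choi, D. Dachman-Soled, M. Liang, L. Liu, and A. Yerukhimovich. On the privacy of sublinear-communication Jaccard index estimation via min-hash sketching. ePrint 2023/1523. Journal version by Liang et al., *IACR Communications in Cryptology* 1(4).
7. B. Chor, O. Goldreich, E. Kushilevitz, and M. Sudan. Private information retrieval. *Journal of the ACM*, 1998.
8. A. Dembo, A. Kagan, and L. Shepp. Remarks on the maximum correlation coefficient. *Bernoulli*, 2001.
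9. G. Di Crescenzo, T. Malkin, and R. Ostrovsky. Single database private information retrieval implies oblivious transfer. EUROCRYPT 2000.
10. J. Feigenbaum, Y. Ishai, T. Malkin, K. Nissim, M. Strauss, and R. Wright. Secure multiparty computation of approximations. *ACM Transactions on Algorithms*, 2006.
11. C. Gentry, S. Halevi, B. Magri, J. B. Nielsen, and S. Yakoubov. Random-index PIR and applications. TCC 2021.
12. O. Goldreich. *Foundations of Cryptography*, Volumes I and II. Cambridge University Press, 2001 and 2004.
13. I. Haitner, J. Hoch, O. Reingold, and G. Segev. Finding collisions in interactive protocols: tight lower bounds on the round and communication complexities of statistically hiding commitments. *SIAM Journal on Computing*, 2015.
14. I. Haitner, N. Mazor, J. Silbak, and E. Tsfadia. On the complexity of two-party differential privacy. STOC 2022. arXiv:2108.07664.
15. I. Haitner, N. Mazor, J. Silbak, E. Tsfadia, and C. Yan. Computationally differentially private inner product protocols imply oblivious transfer. arXiv:2502.15629.
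16. I. Haitner, E. Omri, and H. Zarosim. Limits on the usefulness of random oracles. *Journal of Cryptology*, 2016.
17. P. Indyk and D. Woodruff. Polylogarithmic private approximations and efficient matching. TCC 2006.
18. E. Kushilevitz and R. Ostrovsky. Replication is not needed: single database, computationally-private information retrieval. FOCS 1997.
19. P. Li and A. C. König. $b$-bit minwise hashing. WWW 2010.
20. A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan. The limits of two-party differential privacy. FOCS 2010.
21. M. Naor and K. Nissim. Communication preserving protocols for secure function evaluation. STOC 2001.
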